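# From Policies to Trajectories: A Characterization of Chain Rules for $f$-Divergences, with the Sharp Hellinger Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel policy alignment, the upper-level objective is defined by the trajectories of one policy and evaluated on those of another. The analysis of PARL controls this mismatch by splitting an $f$-divergence between trajectory distributions into per-step divergences between the policies. We determine for which $f$ such a split holds with a constant independent of the horizon. More generally, for every convex $f$ and every pair of outcome distributions, we compute up to universal constants the least accumulated per-step divergence with which two policies can produce that pair. It follows that the divergences with a horizon-free chain rule are exactly the concave interpolants between total variation and Kullback–Leibler divergence. For squared Hellinger distance we find the optimal constant,

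$$C^\star=\min_{t>0}\frac{e^{t^2/2}}{t}\Big(1+\int_0^t e^{-z^2/2}\,dz\Big)=2.9641\ldots,$$

which improves the known constants $7$ and $3.46$.

## 1 Introduction

Reinforcement learning (RL) algorithms compare policies one state at a time, whereas utilities and human preferences are attached to whole trajectories. The PARL framework of Chakraborty et al. (2024) must pass between the two. Its alignment objective is an expectation under the optimal lower-level policy $\pi$, but its data come from an approximation $\tilde\pi$. The proof of their Lemma 1 bounds the drift between the trajectory distributions $\rho$ and $\tilde\rho$ by

$$D_f(\rho\,\|\,\tilde\rho)\le C\;\mathbb E_{\tilde\rho}\sum_{h=0}^{H-1}D_f\big(\pi(\cdot|s_h)\,\|\,\tilde\pi(\cdot|s_h)\big).\tag{1}$$

It does so with $C=1$, for $f$-divergences that obey the triangle inequality, and names total variation (TV) and Hellinger distance as examples. The right side is useful because it involves only the states visited by the data-collecting policy.

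The triangle inequality is not what makes (1) true. Multiples of TV are the only $f$-divergences that are metrics (Khosravifard et al., 2007), yet one direction of the Kullback–Leibler (KL) divergence satisfies (1) with equality. This raises two questions: *(i) Which divergences satisfy (1) with a constant independent of the horizon, and how small can the constant be?* *(ii) When (1) fails, what does its right side still guarantee about the trajectories?*

Our contributions are as follows.

- **What a per-step divergence guarantees.** We attach an explicit envelope $\hat f$ to each $f$. For every pair of distributions $(p,q)$, the smallest accumulated per-step divergence with which two policies can produce $(p,q)$ is within universal factors of $D_{\hat f}(p\|q)$ (Theorem 1).
- **A characterization of chain rules.** Inequality (1) holds with a horizon-free constant if and only if $f(x)$ is comparable to $|x-1|\,\psi(|\log\min\{x,e\}|)$ for a concave nondecreasing $\psi$. We obtain the best constant up to universal factors, also when the two sides use different divergences (Corollary 1).
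- **The sharp Hellinger constant.** For squared Hellinger distance the best constant is exactly $C^\star$ (Theorem 2). Among differentiable generators, only multiples of KL allow $C=1$ (Proposition 1).

## 2 Related Works

**Divergences between trajectories.** The triangle-inequality argument for (1) appears earlier in Ke et al. (2019, Appendix B), who list squared Hellinger distance among its examples. That divergence does satisfy (1), but with a larger constant. Foster et al. (2021) obtained $O(\log H)$, and Foster, Han, Qian and Rakhlin (2024) obtained $7$. An argument of Jayram (2009) gives $\prod_{i\ge1}(1-2^{-i})^{-1}\approx3.46$, the best previous value we know. Zhuo and Nagarajan (2026) use Jayram's rule in online learning, and trajectory-level Hellinger distance is central to recent imitation learning theory (Foster, Block and Misra, 2024; Sriraman et al., 2026). The right side of (1) is related to the classical Hellinger process (Jacod and Shiryaev, 2003).

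**Subadditivity of general divergences.** Daskalakis and Pan (2017) and Ding et al. (2021) bound divergences between Bayesian networks by divergences between local marginals, which is a different inequality. Their results cover particular divergences, or distributions whose likelihood ratio is restricted. Lacker (2018) relates chain rules with constant one to time consistency of risk measures, and shows that equality essentially singles out KL. Pinelis (2015) proves sharp inequalities of a similar shape for sums of martingale differences. We know of no earlier classification of the $f$ for which (1) holds with some constant.

**Techniques.** Restricting the test functions in a variational formula for KL is a known way to interpolate between divergences (Birrell et al., 2022). Decomposing a concave function into truncations is standard in interpolation theory (Bergh and Löfström, 1976). Our matching examples are built from the sequential test of Wald (1945). Theorem 2 uses the potential method of Burkholder (1984). Its extremal likelihood ratio rises slowly and then drops once. Martingales of this shape are known to be extremal for variance swaps with a prescribed terminal law (Hobson and Klimmek, 2012; Kahalé, 2016), and here the terminal law must be optimized as well.

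## 3 Problem Formulation

Consider a finite Markov decision process (MDP) with an initial distribution and a horizon $H$. Let $\pi$ and $\tilde\pi$ be policies that give positive probability to every action, as softmax policies do. Let $\rho$ and $\tilde\rho$ be the laws they induce on $\tau=(s_0,a_0,\dots,s_H)$. A state may encode the whole history, so arbitrary sequential models on finite alphabets are included.

For a function $f$ on $(0,\infty)$ and distributions $p,q$ with the same finite support, write $D_f(p\|q)=\sum_i q_i f(p_i/q_i)$. A *generator* is a function that satisfies the following assumption.

**Assumption 1.** The function $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f'_-(1)+f'_+(1)=0$.

The last condition is a normalization, because adding a multiple of $x-1$ does not change $D_f$. It implies $f\ge0$.

### 3.1 Chain Constants and Cheapest Realizations

An *instance* consists of an MDP, a horizon, two policies, and a fixed, possibly random, map from trajectories to a finite set of outcomes. It *realizes* $(p,q)$ if the outcome has law $p$ under $\pi$ and law $q$ under $\tilde\pi$. Its *cost* is

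$$S_f=\mathbb E_{\tilde\rho}\sum_{h=0}^{H-1}D_f\big(\pi(\cdot|s_h)\,\|\,\tilde\pi(\cdot|s_h)\big).$$

For generators $f$ and $g$, let $C(f,g)\in[0,\infty]$ be the least $C$ such that $D_g(\rho\|\tilde\rho)\le C S_f$ in every instance. Question (i) asks for $C(f,f)$. Question (ii) asks for

$$L_f(p\|q)=\inf\{S_f:\ \text{the instance realizes }(p,q)\}.$$

By definition, $L_f$ is the largest function of the two outcome laws that never exceeds the cost.

### 3.2 Bilevel Policy Alignment: A Special Case

In PARL, $\pi=\pi_{\theta^*(\nu)}$ is optimal for the reward parameter $\nu$, and $\tilde\pi=\pi_{\theta^K(\nu)}$ results from $K$ lower-level steps. The outcome may be the trajectory, its utility, or a noisy human rating of it.

**Remark 1.** Inequality (1) with $C=1$ is correct for TV, which is the case used in the convergence proof of PARL. For unsquared Hellinger distance it fails with every constant, already at $H=1$. If the policies differ only at an initial state of probability $m$, the two sides scale as $\sqrt m$ and $m$.

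## 4 Proposed Approach: An Envelope of the Generator

For a likelihood ratio $x\neq1$, define its *scale* and its *slope* by

$$\ell(x)=\big|\log\min\{x,e\}\big|,\qquad \sigma_f(x)=\frac{f(x)}{|x-1|},$$

and put $\ell(1)=0$. By convexity, $\sigma_f$ is nondecreasing as $x$ moves away from $1$ in either direction. By Assumption 1, both of its one-sided limits at $1$ equal $\inf\sigma_f$.

**The envelope.** The slope $\sigma_f(x)$ is the price of creating the ratio $x$ in one step, per unit of displaced probability. The same ratio can be reached by repeating a smaller step $y$, and we will show that this costs about $\sigma_f(y)\ell(x)/\ell(y)$. We therefore define

$$\psi_f(u)=\inf_{y\ne1}\ \sigma_f(y)\Big(1+\frac{u}{\ell(y)}\Big),\qquad \hat f(x)=|x-1|\,\psi_f(\ell(x)).\tag{2}$$

The function $\psi_f$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Taking $y=x$ gives $\hat f\le2f$.

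**Clipped KL divergences.** To rule out cheaper constructions, we use the generators

$$k_\lambda(x)=\sup_{|t|\le\lambda}\big[t-x(e^t-1)\big],\qquad 0<\lambda\le\infty.\tag{3}$$

Here $k_\infty(x)=x-1-\log x$, so $D_{k_\infty}(p\|q)=\mathrm{KL}(q\|p)$. At the other end, $k_\lambda(x)/\lambda\to|x-1|$ as $\lambda\to0$.

## 5 Chain Rule Analysis

We begin with the size of the clipped divergences and their chain rule. Throughout, $c_0=(1-e^{-1})/2$.

**Lemma 1.** For all $x>0$ and $0<\lambda\le\infty$,

$$c_0\,|x-1|\min\{\ell(x),\lambda\}\le k_\lambda(x)\le|x-1|\min\{\ell(x),\lambda\}.$$

**Lemma 2.** In every instance and for all $0<\lambda<\infty$, we have $D_{k_\lambda}(\rho\|\tilde\rho)\le2S_{k_\lambda}$.

The proofs are in Appendices E.1 and E.2. The next lemma, proved in Appendix E.3, supplies the matching instances. Call $(p,q)$ a *binary pair* if it has two outcomes, with ratios $x_-<1<x_+$. Its *gap* is $\delta=\frac12\sum_i|p_i-q_i|$.

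**Lemma 3.** Under Assumption 1, every binary pair satisfies

$$L_f(p\|q)\le26\,\delta\,\psi_f\big(\max\{\ell(x_-),\ell(x_+)\}\big).$$

**Theorem 1.** Under Assumption 1, for all distributions $p,q$ with the same finite support,

$$\frac1{13}D_{\hat f}(p\|q)\le L_f(p\|q)\le26\,D_{\hat f}(p\|q).$$

The upper bound holds even if instances are restricted to two actions and deterministic transitions.

**Corollary 1.** Let $f$ and $g$ be generators, and let $\Lambda\in[0,\infty]$ be the least constant with $g\le\Lambda\hat f$.

1. We have $\Lambda/26\le C(f,g)\le13\Lambda$.
2. The constant $C(f,f)$ is finite if and only if there are $A<\infty$ and a concave nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that

$$|x-1|\,\psi(\ell(x))\le f(x)\le A\,|x-1|\,\psi(\ell(x))\qquad\text{for all }x>0.$$

Both results are proved in Appendix B. Up to constants, the extreme choices $\psi(u)=1$ and $\psi(u)=u$ give TV and KL, and $\psi(u)=\min\{u,1\}$ gives squared Hellinger distance.

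We next turn to exact constants. Define

$$Y(t)=e^{t^2/2}\Big(1+\int_0^te^{-z^2/2}dz\Big)=\sum_{n\ge0}\frac{t^n}{n!!},\qquad C^\star=\min_{t>0}\frac{Y(t)}t.$$

Numerically, the minimum is $2.9641\ldots$ and is attained near $t=0.814$. The following lemma, proved in Appendix E.4, constructs a potential for the square root of the likelihood ratio.

**Lemma 4.** There is a function $W:[0,\infty)\to[0,\infty)$, with $W=0$ on $[0,1]$ and $W(w)=2w-C^\star$ for $w\ge C^\star$, and there are quadratics $T_v(w)=\alpha_v-2\kappa_vw+\beta_vw^2$ for $v>0$, with the following properties.

1. For every $v>0$, we have $T_v\ge W$, $T_v(v)=W(v)$, $\beta_v\ge0$ and $(1+\kappa_v)v\le C^\star$.
2. For $v\ge1$, we have $(1+\kappa_v)v=C^\star$, and $T_v$ has a zero $w_v\in[0,1]$. The coefficients of $T_v$ are locally Lipschitz in $v\in[1,\infty)$.

**Theorem 2.** For $f(x)=(1-\sqrt x)^2$ we have $C(f,f)=C^\star$. That is, with $D_{\mathsf H}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, every instance satisfies

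$$D_{\mathsf H}^2(\rho,\tilde\rho)\le C^\star\;\mathbb E_{\tilde\rho}\sum_{h=0}^{H-1}D_{\mathsf H}^2\big(\pi(\cdot|s_h),\tilde\pi(\cdot|s_h)\big),$$

and no smaller constant works for all instances.

The proof is in Appendix C. Our last result, proved in Appendix D, describes two obstructions that arise already at horizon two.

**Proposition 1.** Let $f$ be a generator.

1. If $f$ is differentiable at $1$ and (1) holds with $C=1$ in all instances with $H=2$, then $f$ is a multiple of $x-1-\log x$.
2. If $f(x)/x\to\infty$ as $x\to\infty$, then no finite $C$ makes (1) true in all instances with $H=2$.

## 6 Evaluation on Standard Divergences

The envelope is easy to compute. If $\sigma_f\ge\psi\circ\ell$ for a nonnegative concave nondecreasing $\psi$, then $\psi_f\ge\psi$ (Appendix B). In the other direction, taking $y=e^{-u}$, $y\to0$ and $y\to1$ in (2) gives

$$\psi_f(u)\le2\sigma_f(e^{-u}),\qquad\psi_f(u)\le f(0^+),\qquad\psi_f(u)\le\tfrac12f''(1)\,u,$$

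the last when $f''(1)$ exists. These bounds give the following table, up to factors that depend only on $f$.

| Per-step divergence | $\psi_f(u)$ | Strongest trajectory guarantee | $C(f,f)$ |
|---|---|---|---|
| TV | $1$ | TV | $1$ |
| $\mathrm{KL}(\tilde\pi\Vert\pi)$ | $u$ | $\mathrm{KL}(\tilde\rho\Vert\rho)$ | $1$ |
| Squared Hellinger | $\min\{u,1\}$ | Squared Hellinger | $C^\star$ |
| Jensen–Shannon, Le Cam | $\min\{u,1\}$ | Squared Hellinger | finite |
| $\mathrm{KL}(\pi\Vert\tilde\pi)$, $\chi^2(\pi\Vert\tilde\pi)$ | $\min\{u,1\}$ | Squared Hellinger | $\infty$ |
| $\chi^2(\tilde\pi\Vert\pi)$, symmetrized KL | $u$ | $\mathrm{KL}(\tilde\rho\Vert\rho)$ | $\infty$ |
| $\lvert1-x^{1/r}\rvert^r$, $1<r\le2$ | $\min\{u,1\}^{r-1}$ | The same divergence | finite |
| $\lvert1-x^{1/r}\rvert^r$, $r>2$ | $0$ | None | $\infty$ |

Thus a stronger per-step penalty need not give a stronger horizon-free guarantee. For example, replacing per-step Hellinger distance by $\chi^2(\pi\|\tilde\pi)$ changes $L_f$ by at most a constant factor, for every pair of outcome laws.

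## 7 Conclusion

We determined what an accumulated per-step $f$-divergence guarantees about trajectories, for every $f$ and up to universal constants. This identifies all divergences for which the decomposition used in bilevel policy alignment holds uniformly in the horizon. The Hellinger constant is exact, while the constants $13$ and $26$ are not optimized. We have not determined the best constants at a fixed finite horizon.

# Appendix

## A Notations and Ratio Trees

Unmarked expectations and probabilities are taken under $\tilde\pi$. The running likelihood ratio is $M_h=\prod_{j<h}\pi(a_j|s_j)/\tilde\pi(a_j|s_j)$. It is a martingale, and $D_f(\rho\|\tilde\rho)=\mathbb Ef(M_H)$. We use two textbook facts: the data-processing inequality for convex generators, and the KL chain rule $D_{k_\infty}(\rho\|\tilde\rho)=S_{k_\infty}$.

A binary pair with ratios $x_\pm$ and gap $\delta$ has $q_\pm=\delta/|x_\pm-1|$. Hence

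$$\frac1\delta=\frac1{1-x_-}+\frac1{x_+-1},\qquad D_f(p\|q)=\delta\big(\sigma_f(x_-)+\sigma_f(x_+)\big).\tag{4}$$

A *ratio tree* is a finite binary tree with positive values on its nodes. The root has value $1$, and the value of each internal node lies strictly between those of its two children. It defines a deterministic MDP whose states are the nodes and whose two actions lead to the children.

At an internal node, $\tilde\pi$ is the unique distribution that preserves the expected value. The policy $\pi$ multiplies each probability by the child's value divided by the parent's value. Leaves are absorbing, and both policies are uniform there. For any horizon at least the depth, $M_H$ is the value of the leaf reached.

A *forest* is a disjoint union of ratio trees with an initial distribution on the roots. Its cost and its outcome laws are the corresponding averages over the trees. A tree with one node has cost zero.

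## B Proof of Theorem 1 and Corollary 1

**Lower bound.** We may assume $p\ne q$. Fix an instance that realizes $(p,q)$. Let $\lambda_1<\dots<\lambda_n$ be the positive values of $\ell$ at the finitely many ratios $p_i/q_i$ and $\pi(a|s)/\tilde\pi(a|s)$.

Consider the piecewise linear function through $(0,0)$ and the points $(\lambda_j,\psi_f(\lambda_j))$, kept constant after $\lambda_n$. It is concave and nondecreasing, because $\psi_f$ is and $\psi_f(0)\ge0$. It therefore equals $\sum_j\gamma_j\min\{u,\lambda_j\}$ for some $\gamma_j\ge0$.

Put $k=\sum_j\gamma_jk_{\lambda_j}$, which is convex. By Lemma 1, $c_0\hat f\le k\le\hat f\le2f$ at all the ratios above. Data processing and Lemma 2 give

$$c_0D_{\hat f}(p\|q)\le D_k(p\|q)\le D_k(\rho\|\tilde\rho)\le2S_k\le4S_f.$$

Since $4/c_0<13$, the lower bound follows.

**Upper bound.** We split $(p,q)$ into binary pairs. Write $x_i=p_i/q_i$ and $\delta=\frac12\sum_i|p_i-q_i|$. For $x_i<1<x_j$, set

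$$\delta_{ij}=\frac{(q_i-p_i)(p_j-q_j)}{\delta}.$$

Then $\sum_j\delta_{ij}=q_i-p_i$ and $\sum_i\delta_{ij}=p_j-q_j$.

Let the measure $q^{ij}$ put mass $\delta_{ij}/(1-x_i)$ on $i$ and mass $\delta_{ij}/(x_j-1)$ on $j$. Obtain $p^{ij}$ by multiplying these masses by $x_i$ and $x_j$. The two measures have the same total mass $m_{ij}$, and after normalization they form a binary pair with gap $\delta_{ij}/m_{ij}$. Summed over $(i,j)$, they agree with $p$ and $q$ on every outcome whose ratio is not $1$.

With probability $m_{ij}$, start in a forest that realizes this binary pair, as constructed in the proof of Lemma 3. Produce the outcomes of ratio $1$ with one-node trees. The resulting forest realizes $(p,q)$, so

$$L_f(p\|q)\le26\sum_{i,j}\delta_{ij}\big[\psi_f(\ell(x_i))+\psi_f(\ell(x_j))\big]=26\,D_{\hat f}(p\|q).\qquad\blacksquare$$

**Corollary 1, part 1.** Suppose $\Lambda<\infty$, and take the trajectory itself as the outcome. Theorem 1 gives $D_g(\rho\|\tilde\rho)\le\Lambda D_{\hat f}(\rho\|\tilde\rho)\le13\Lambda S_f$.

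Conversely, suppose $C=C(f,g)<\infty$. Data processing gives $D_g(p\|q)\le CL_f(p\|q)$ for every pair. Given $x\ne1$, choose $z$ on the other side of $1$ with $\ell(z)\le\ell(x)$, and take the binary pair with ratios $x$ and $z$. By (4) and Lemma 3,

$$\delta\,\sigma_g(x)\le D_g(p\|q)\le26\,C\,\delta\,\psi_f(\ell(x)).$$

Hence $g\le26C\hat f$.

**Corollary 1, part 2.** If $C(f,f)<\infty$, then $\hat f/2\le f\le\Lambda\hat f$ with $\Lambda<\infty$, so $\psi=\psi_f/2$ works.

Conversely, let $\psi$ be nonnegative, concave and nondecreasing, with $\psi\circ\ell\le\sigma_f$. For every $y\ne1$,

$$\psi(u)\le\psi(\ell(y))\max\Big\{1,\frac u{\ell(y)}\Big\}\le\sigma_f(y)\Big(1+\frac u{\ell(y)}\Big).$$

Thus $\psi\le\psi_f$. The assumed upper bound on $f$ gives $f\le A\hat f$, and part 1 applies. $\blacksquare$

## C Proof of Theorem 2

Write $C=C^\star$ and $D=D_{\mathsf H}^2(\rho,\tilde\rho)=2-2\,\mathbb E\sqrt{M_H}$, and let $S$ be the cost. Put $V(w)=2-2w+W(w)$. Then $V(1)=0$ and

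$$\mathbb EV\big(\sqrt{M_H}\big)=D+\mathbb EW\big(\sqrt{M_H}\big).\tag{5}$$

Condition on the history up to $s_h$. Let $v=\sqrt{M_h}$ and $Z=M_{h+1}/M_h$. The per-step divergence is $d=2-2\,\mathbb E\sqrt Z$. Since $\mathbb EZ=1$, we have $\mathbb ET_v(v\sqrt Z)-T_v(v)=\kappa_vvd$. Together with $T_v(v)=W(v)$, this gives

$$\mathbb EV(v\sqrt Z)-V(v)=(1+\kappa_v)\,v\,d-\mathbb E\big[(T_v-W)(v\sqrt Z)\big].\tag{6}$$

**Upper bound.** By part 1 of Lemma 4, the right side of (6) is at most $Cd$. Summing over $h$ and using (5) with $W\ge0$ gives $D\le CS$.

**Sharpness.** Fix $\varepsilon\in(0,1)$ and $R\ge\max\{3,C,2/\varepsilon^2\}$. Let $\sqrt{1+\varepsilon}=v_0<v_1<\dots<v_n=R$ be equally spaced. Build the following tree.

- The children of the root are a leaf of value $1-\varepsilon$ and a node of value $v_0^2$.
- For $i<n$, the children of the node $v_i^2$ are a leaf of value $w_{v_i}^2\le1$ and the node $v_{i+1}^2$.
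- The node $v_n^2=R^2$ is a leaf.

For now we allow leaves of value zero, for which (5) and (6) remain valid.

At the root, $Z=1\pm\varepsilon$ with equal probabilities, so $d\le\mathbb E(1-Z)^2=\varepsilon^2$. The expected increment of $V$ there is $d+\mathbb EW(\sqrt Z)\ge0$, and hence at least $Cd-C\varepsilon^2$.

At the node $v_i^2$, part 2 of Lemma 4 shows that the first term on the right of (6) equals $Cd$. The function $T_{v_i}-W$ vanishes at $w_{v_i}$. At $v_{i+1}$ it agrees with $T_{v_i}-T_{v_{i+1}}$. This last quadratic is nonpositive at $v_i$, and its derivative on $[1,R]$ is $O_R(1/n)$ by the Lipschitz property. Its value at $v_{i+1}$ is therefore at most $K_R/n^2$, with $K_R$ independent of $i$ and $n$.

Choose $n$ with $K_R/n\le\varepsilon^2$. Summing the increments gives

$$\mathbb EV\big(\sqrt{M_H}\big)\ge CS-(C+1)\varepsilon^2.$$

Let $r$ be the probability of the leaf $R^2$. Since $\mathbb EM_H=1$, we have $r\le R^{-2}$. All other leaves have value at most $1$, so $\mathbb EW(\sqrt{M_H})\le2Rr\le\varepsilon^2$. By (5),

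$$CS\le D+(C+2)\varepsilon^2.\tag{7}$$

It remains to show that $D$ is much larger than $\varepsilon^2$. The node $v_0^2$ is reached with probability $1/2$, and the martingale property there gives $\varepsilon\le2r(R^2-1)$. Hence

$$D\ge r(R-1)^2\ge\frac\varepsilon2\cdot\frac{R-1}{R+1}\ge\frac\varepsilon4.$$

With (7), this yields $D/S\ge C/\big(1+4(C+2)\varepsilon\big)$.

Both $D$ and $S$ are continuous in the leaf values. Raising the zero leaves slightly therefore gives strictly positive policies and changes $D/S$ arbitrarily little. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

**Remark 2.** The upper bound also holds on standard Borel spaces and without absolute continuity. Take $Z$ to be the density of the absolutely continuous part of $\pi(\cdot|s_h)$. Then $\mathbb EZ\le1$, and $\beta_v\ge0$ turns (6) into an inequality in the required direction. Once $M_h=0$, the potential no longer changes.

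## D Proof of Proposition 1

Fix $x\ne1$ and $y<1<z$. Consider a ratio tree whose root has as children a fixed leaf and a node of value $x$. Give that node the children $xy$ and $xz$. Let $m$ be the probability of reaching it, let $Z\in\{y,z\}$ be the ratio of the step taken there, and let $\eta$ be the gap of that step.

**Part 1.** After cancelling common terms, (1) with $C=1$ reads

$$\mathbb Ef(xZ)-f(x)\le\mathbb Ef(Z).$$

Equality holds at $x=1$, so the left side is maximal there. Suppose $f$ is differentiable at $y$ and $z$. Since $f'(1)=0$, differentiating at $x=1$ gives

$$0=\mathbb E[Zf'(Z)]=\eta\Big(\frac{zf'(z)}{z-1}-\frac{yf'(y)}{y-1}\Big).$$

As $y$ and $z$ vary independently, there is a constant $c$ with $f'(t)=c(1-1/t)$ at every point of differentiability. A convex function is the integral of its derivative, so $f=ck_\infty$.

**Part 2.** Take $x>1$ and $y=1/2$. The cost equals $m\eta\,\sigma_f(z)$ plus terms that stay bounded as $z\to\infty$. On the other hand,

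$$D_f(\rho\|\tilde\rho)\ge m\eta\,\frac{xz-1}{z-1}\,\sigma_f(xz)\ge m\eta\,x\,\sigma_f(z).$$

As $z\to\infty$, we have $\eta\to1/2$ and $\sigma_f(z)\to\infty$. Thus (1) forces $C\ge x$, and $x$ is arbitrary. $\blacksquare$

## E Proof of Lemmas

### E.1 Proof of Lemma 1

The function $F_x(t)=t-x(e^t-1)$ is concave, vanishes at $0$, and is maximal at $t=-\log x$.

Let $x<1$, and put $u=\ell(x)$ and $m=\min\{u,\lambda\}$. Then $k_\lambda(x)=F_x(m)\le m(1-x)$. By concavity of $F_x$, and then of $1-e^{-t}$,

$$F_x(m)\ge\frac muF_x(u)=\frac mu\int_0^u(1-e^{-t})\,dt\ge\frac{m(1-x)}2.$$

Now let $x>1$. On $[1,\infty)$ the derivative $k_\lambda'(z)=\min\{1-1/z,\,1-e^{-\lambda}\}$ is concave, nondecreasing and zero at $1$. Therefore

$$\tfrac12(x-1)k_\lambda'(x)\le k_\lambda(x)\le(x-1)k_\lambda'(x).$$

With $m=\min\{\log x,\lambda\}$, the value $k_\lambda'(x)=1-e^{-m}$ lies between $(1-e^{-1})\min\{m,1\}$ and $\min\{m,1\}$. Finally, $\min\{m,1\}=\min\{\ell(x),\lambda\}$. $\blacksquare$

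### E.2 Proof of Lemma 2

Applying (3) to each outcome gives

$$D_{k_\lambda}(p\|q)=\max_{|\varphi|\le\lambda}\big[\mathbb E_q\varphi-\mathbb E_pe^\varphi+1\big].\tag{8}$$

Let $\varphi$ attain this maximum for $(\rho,\tilde\rho)$. For each trajectory prefix $\omega$ of positive probability, define the soft value

$$\Phi(\omega)=\log\mathbb E_\rho[e^\varphi\mid\omega]\in[-\lambda,\lambda].$$

On complete trajectories $\Phi=\varphi$. Since $1-t\le-\log t$,

$$D_{k_\lambda}(\rho\|\tilde\rho)\le\mathbb E_{\tilde\rho}\Phi(\tau)-\Phi(\emptyset).$$

Write the right side as a sum of increments of $\Phi$, revealing one state or one action at a time. Given $\omega$, the next increment $\Delta$ satisfies $|\Delta|\le2\lambda$ and $\mathbb E_\rho[e^\Delta\mid\omega]=1$. By (8), $\mathbb E_{\tilde\rho}[\Delta\mid\omega]$ is at most the $k_{2\lambda}$-divergence between the two conditional laws of the next symbol.

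For a state these laws coincide, and for an action they are $\pi(\cdot|s_h)$ and $\tilde\pi(\cdot|s_h)$. Hence $D_{k_\lambda}(\rho\|\tilde\rho)\le S_{k_{2\lambda}}$. Concavity gives $F_x(t)\le2F_x(t/2)$, so $k_{2\lambda}\le2k_\lambda$. $\blacksquare$

### E.3 Proof of Lemma 3

Put $u=\max\{\ell(x_-),\ell(x_+)\}$ and $b=\max\{u,\log x_+\}$. The interval $I=[e^{-u},e^b]$ contains $x_-$ and $x_+$, and $\min\{b,1\}\le u\le b$.

**A stopped walk.** Take $y$ and $z$ on opposite sides of $1$, with $|\log y|\le u$ and $|\log z|\le u$. Let $\eta$ be the gap of the binary pair with these ratios. For an integer $n\ge1$, build a ratio tree as follows.

- A node of value $M\in I$ at depth less than $n$ has children $My$ and $Mz$. Call this an ordinary step.
- A node with value in $I$ at depth $n$ has children $e^{-2u}$ and $e^{2b}$. Call this the final step.
- A node with value outside $I$ is a leaf.

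All leaf values lie in $[e^{-2u},e^{2b}]\setminus I$, where $\ell\le2u$.

Let $N$ be the number of ordinary steps, and put $\delta'=\frac12\mathbb E|M_H-1|$. By (4) and Lemma 1, each ordinary step has $k_\infty$-divergence at least $c_0\eta\,\ell(y)$. The KL chain rule and Lemma 1 then give

$$c_0\,\eta\,\ell(y)\,\mathbb EN\le\mathbb Ek_\infty(M_H)\le4u\delta'.$$

The final step occurs with probability at most $\mathbb EN/n$. Its ratios lie in a compact subset of $(0,\infty)$ that does not depend on $n$, so its $f$-divergence is at most a constant $K$ independent of $n$. The tree therefore has cost at most

$$\mathbb EN\Big(\eta\,\sigma_f(y)+\eta\,\sigma_f(z)+\frac Kn\Big)\le\frac{4u\delta'}{c_0\,\ell(y)}\Big(\sigma_f(y)+\sigma_f(z)+\frac K{n\eta}\Big).\tag{9}$$

**Matching the target.** Report "$-$" if $M_H<1$ and "$+$" otherwise. This gives a binary pair with gap $\delta'$ and ratios $x'_-\le x_-$ and $x'_+\ge x_+$. By (4), $\delta'\ge\delta$.

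Start in this tree with probability $\delta/\delta'$. Under $\tilde\pi$, it contributes to the outcome $\pm$ the mass

$$\frac{\delta}{|x'_\pm-1|}\le\frac\delta{|x_\pm-1|}=q_\pm.$$

Under $\pi$, this contribution changes by exactly $\pm\delta=p_\pm-q_\pm$. Supply the remaining mass of each outcome with a one-node tree. The resulting forest realizes $(p,q)$, and its cost is at most $\delta/\delta'$ times the bound (9).

Let $n\to\infty$ and then $z\to1$. Since $\sigma_f(z)\to\inf\sigma_f\le\sigma_f(y)$ and $8/c_0<26$,

$$L_f(p\|q)\le26\,\delta\,\sigma_f(y)\frac u{\ell(y)}\qquad\text{whenever }0<|\log y|\le u.\tag{10}$$

**Larger steps.** If $|\log y|>u$, apply (10) to the point $y'=e^{\pm u}$ on the same side of $1$ as $y$. Then $\sigma_f(y')\le\sigma_f(y)$, and either $\ell(y')=u$ or $\ell(y')=\ell(y)=1$. Thus, for every $y\ne1$,

$$L_f(p\|q)\le26\,\delta\,\sigma_f(y)\Big(1+\frac u{\ell(y)}\Big).$$

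Taking the infimum over $y$ proves the lemma, using only forests. $\blacksquare$

### E.4 Proof of Lemma 4

Write $C=C^\star$. We have $Y(0)=1$ and $Y'=1+tY$, so $Y''=Y+tY'\ge1$ for $t\ge0$. The ratio $Y(t)/t$ tends to infinity at both ends of $(0,\infty)$, so it attains its minimum at some $\xi>0$. It follows that

$$Y(\xi)=C\xi,\qquad Y'(\xi)=C>1,\qquad Y(t)\ge\max\{Ct,\,1+t\}\quad(t\ge0).$$

For $t\in[0,\xi]$ and $v\ge C$, define the quadratics

$$A_t(w)=\frac{(Y(t)w-Ct)^2}C,\qquad B_v(w)=2w-C+C\Big(1-\frac wv\Big)^2.$$

Both have positive leading coefficient, and $A_0(w)=B_C(w)=w^2/C$. Writing the linear coefficient as $-2\kappa$, we have

$$1+\kappa=1+tY(t)=Y'(t)\ \text{ for }A_t,\qquad1+\kappa=C/v\ \text{ for }B_v.\tag{11}$$

Set

$$W(w)=\min_{0\le t\le\xi}A_t(w)\quad(0\le w\le C),\qquad W(w)=2w-C\quad(w\ge C).$$

The two formulas agree at $w=C$, because $Y(t)-t\ge1$ with equality at $t=0$. Clearly $W\ge0$.

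**All these quadratics dominate $W$.** By definition, $A_t\ge W$ on $[0,C]$ and $B_v\ge W$ on $[C,\infty)$. For $w\ge C$ we have $Y(t)w-Ct\ge w$, so $A_t(w)\ge w^2/C\ge2w-C$. For $w\le C\le v$ we have $B_v(w)\ge B_C(w)=A_0(w)\ge W(w)$.

**Choice of $T_v$.** There are three ranges.

- Let $0<v<1$. The continuous function $Ct/Y(t)$ runs from $0$ to $1$ on $[0,\xi]$, so it equals $v$ at some $t$. Take $T_v=A_t$. Then $T_v(v)=0=W(v)$, and $(1+\kappa_v)v=Y'(t)v\le C$ by (11).
- Let $1\le v\le C$. Let $t(v)\in[0,\xi]$ solve $Y'(t)=C/v$, and take $T_v=A_{t(v)}$. The function $t\mapsto Y(t)v-Ct$ is nonnegative, convex and stationary at $t(v)$, so $T_v(v)=W(v)$. By (11), $(1+\kappa_v)v=C$. The zero of $T_v$ is $w_v=Ct(v)/Y(t(v))\in[0,1]$.
- Let $v\ge C$. Take $T_v=B_v$. Then $T_v(v)=2v-C=W(v)$ and $(1+\kappa_v)v=C$, and $w_v=0$ is a zero.

The first case, together with $A_0(0)=A_\xi(1)=0$, shows that $W=0$ on $[0,1]$. Finally, $t(v)$ is Lipschitz because $Y''\ge1$, and the last two choices agree at $v=C$. The coefficients of $T_v$ are therefore locally Lipschitz on $[1,\infty)$. $\blacksquare$
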